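\documentclass[onecolumn, 11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmicx}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}
\title{Optimal Deterministic Sieve Algorithms for Non-monotone Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sieve is a one-pass algorithm that grows a few feasible candidate sets. For non-monotone submodular objectives, Sun, Zhang and Zhang follow a sieve with unconstrained maximization inside a candidate. They obtain the ratios $1/6$ under a cardinality constraint and $\frac1{4(d+1)}$ under a $d$-knapsack constraint. We ask how good an algorithm of this form can be, and what the unconstrained step is worth.

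For every fixed $d$ and small costs, which includes large cardinality bounds, we give deterministic sieves with logarithmically many candidates. Their ratios are $1/4-\epsilon$ without the unconstrained step, $3/10-\epsilon$ with a polynomial-time step, and $\sqrt2-1-\epsilon$ with an exact step. The constant $1/4$ is optimal already for cardinality, and $\sqrt2-1$ is the best constant that holds for all $d$. Both bounds apply to randomized sieves with subexponentially many candidates and unlimited computation. For cardinality, even an exact step cannot give more than $7/16$, so no sieve is an optimal streaming algorithm.
\end{abstract}

\section{Introduction}

Many selection problems on large data sets ask for a feasible set that maximizes a submodular function. When the data can be read only once, a standard method is the sieve of Badanidiyuru et al.~\cite{BMKK14}. It offers each element to a few candidate sets and returns the best candidate. For monotone objectives under a cardinality constraint it achieves $1/2-\epsilon$, which is optimal among all small-memory algorithms \cite{FNSZ23}.

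For non-monotone objectives, an element that looks useful on arrival may turn out to be harmful. Sun, Zhang and Zhang \cite{SZZ23}, building on Gupta et al.~\cite{GRST10}, grow two disjoint candidates and finally call a subroutine \textbf{Unconstrained}, which looks for a good subset of one candidate. This design never has to solve a constrained problem, since every subset of a candidate is feasible. It raises the following question.

\begin{quote}
\emph{What is the best ratio of a sieve for non-monotone objectives, with and without the final call to \textbf{Unconstrained}?}
\end{quote}

\subsection{Our Contribution}

We call a sieve \emph{plain} if it returns a candidate, and \emph{pruning} if it returns a subset of a candidate.
\begin{itemize}
\item For plain sieves the answer is $1/4$. We give a deterministic $1/4-\epsilon$ approximation for every fixed $d$, and a matching bound for the cardinality constraint.
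\item For pruning sieves the best ratio that holds for all $d$ is $\sqrt2-1$. Our algorithm is deterministic and takes polynomial time apart from its exact calls to \textbf{Unconstrained}. With the polynomial-time subroutine used in \cite{SZZ23}, we obtain $3/10-\epsilon$.
\item Under a cardinality constraint, no pruning sieve exceeds $7/16$. General streaming algorithms reach $4/9$ with polynomially many queries \cite{HMM26} and $1/2$ with unlimited queries \cite{AEFNS22}. Thus sieves, which are optimal in the monotone case, are not optimal here.
\end{itemize}
For fixed $d$ and $\epsilon$, our algorithms store $O(b\log b)$ elements and make $O(\log b)$ queries per element, where $b$ is the standardized capacity. This is the same dependence on $b$ as in \cite{SZZ23}. Table \ref{tab} summarizes the ratios.

The results have three limitations. Each cost must be at most a $\Theta(\epsilon^4/d^2)$ fraction of the capacity, whereas \cite{SZZ23} allows any costs. The hidden constants are $2^{\mathrm{poly}(d/\epsilon)}$. Finally, for pruning sieves under a cardinality constraint alone, a gap remains between $\sqrt2-1\approx0.414$ and $7/16\approx0.438$.

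\begin{table}[ht]
\centering\small
\begin{tabular}{ccccc}
\hline
Constraint & Reference & \textbf{Unconstrained} & Ratio & Hardness\\
\hline\hline
Cardinality & Sun et al.~\cite{SZZ23} & polynomial & $1/6-\epsilon$ & \\
Cardinality & Theorems \ref{thm:main}, \ref{thm:card} & none & $1/4-\epsilon$ & $1/4$\\
Cardinality & Theorem \ref{thm:main} & polynomial & $3/10-\epsilon$ & \\
Cardinality & Theorems \ref{thm:main}, \ref{thm:card} & exact & $\sqrt2-1-\epsilon$ & $7/16$\\
\hline\hline
$d$-knapsack & Sun et al.~\cite{SZZ23} & polynomial & $\frac1{4(d+1)}-\epsilon$ & \\
$d$-knapsack & Theorems \ref{thm:main}, \ref{thm:card} & none & $1/4-\epsilon$ & $1/4$\\
$d$-knapsack & Theorem \ref{thm:main} & polynomial & $3/10-\epsilon$ & \\
$d$-knapsack & Theorems \ref{thm:main}, \ref{thm:knap} & exact & $\sqrt2-1-\epsilon$ & $\sqrt2-1$ as $d\to\infty$\\
\hline
\end{tabular}
\caption{Deterministic sieves for non-monotone objectives. Our algorithms assume small costs, and our hard instances have small costs.}
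\label{tab}
\end{table}

\subsection{Related Work}

For the cardinality constraint, Alaluf et al.~\cite{AEFNS22} and Kuhnle \cite{Kuh20} grow many disjoint candidates and then solve the constrained problem on their union, so their outputs mix different candidates. Hajiaghayi, Mittal and Monemizadeh \cite{HMM26} show that $4/9$ is the optimal one-pass ratio with polynomially many queries, and obtain $0.4289$ for one knapsack with arbitrary costs. For $d$ knapsacks, the ratios in \cite{MJK18,SZZ23} decay with $d$.

A plain sieve is an online algorithm with several parallel solutions, a model studied for independent sets in \cite{HIMT02}. Without constraints, Buchbinder, Feldman and Schwartz \cite{BFS15} show that one irrevocable solution cannot beat $1/4$, and Kuhnle \cite{Kuh21} attains $1/4$ deterministically with two. We show that the same constant survives both the addition of budgets and the use of $2^{o(n)}$ solutions.

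Several of our tools come from earlier work. Prices proportional to a backlog, analyzed by a quadratic potential, are the drift-plus-penalty method \cite{Nee10}. Hard instances in which wrong choices cover what the optimum covers later appear in \cite{FNSZ23,HMM26}. Lemma \ref{lem:scale} is the multi-scale averaging argument of \cite{GMR08,Dru13}. Acyclic digraphs whose directed cuts contain at most about a quarter of the arcs, which underlie our bound of $1/4$, appear in \cite{ABGLS07}.

\subsection{Organization}

Section \ref{sec:pre} gives the definitions. Section \ref{sec:alg} presents the algorithms and Section \ref{sec:hard} the hardness results. Section \ref{sec:con} lists open problems.

\section{Preliminaries}\label{sec:pre}

\begin{definition}[Submodular Function]
Let $N$ be a set of $n$ elements. A function $f:2^N\to\mathbb R$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq N$.
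\end{definition}
All objectives are non-negative and submodular, and are given by a value oracle. We write $f(u\mid S)=f(S+u)-f(S)$ and $x_+=\max\{x,0\}$, coordinatewise for vectors.

\begin{definition}[$d$-Knapsack]
Each element has a cost vector $c(u)\in[1/b,1]^d$. A set $S$ is feasible if $c(S)=\sum_{u\in S}c(u)\le\one$. The costs are $\delta$-small if all their coordinates are at most $\delta$.
\end{definition}
This is the standardized form of \cite{SZZ23}, divided by $b$. A feasible set has at most $b$ elements. The \emph{cardinality constraint} $|S|\le k$ is the case $d=1$, $b=k$, $c(u)=1/k$. We write $\OPT$ for the largest value of a feasible set.

\begin{definition}[Sieve]
A sieve of width $M$ reads the elements once and holds a list of at most $M$ feasible sets, its candidates, which are initially empty. When $u$ arrives it forms a new list. Each new candidate is $K$ or $K+u$, where $K$ is an old candidate or $\emptyset$. A plain sieve outputs a final candidate, and a pruning sieve outputs a subset of a final candidate.
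\end{definition}
In the hardness results, a sieve may use randomness and unlimited time and side memory. It may query any set of elements that have already arrived.

We use two known results. The second is the inequality established in the analysis of the $1/2$-approximation of \cite{BF18}.

\begin{lemma}\label{lem:known}
Let $g:2^U\to\mathbb R$ be non-negative and submodular.
\begin{itemize}
\item[(a)] \cite{BFNS14} If a random set $X$ contains each element with probability at most $p$, then $\E\,g(X)\ge(1-p)g(\emptyset)$.
\item[(b)] \cite{BF18} A deterministic polynomial-time algorithm finds $Z\subseteq U$ with $4g(Z)\ge2\max_Xg(X)+g(\emptyset)+g(U)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:slack}
If the costs are $\delta$-small and $d\delta\le\epsilon\le1/2$, there is a set $O$ with $c(O)\le(1-\epsilon)\one$ and $f(O)\ge(1-2\epsilon)\OPT$.
\end{lemma}
\begin{proof}
Order an optimal set $O^*$, and let $w_u$ be the marginal value of $u$ given its predecessors. Then $f(X)\ge f(\emptyset)+w(X)$ for all $X\subseteq O^*$, with equality for $O^*$. Maximize $w\cdot x$ over $x\in[0,1]^{O^*}$ subject to $\sum_ux_uc(u)\le(1-2\epsilon)\one$. The optimum is at least $(1-2\epsilon)w(O^*)$, and an optimal vertex has at most $d$ fractional coordinates. Round these up if $w_u>0$ and down otherwise. The weight does not decrease, and each cost coordinate grows by at most $d\delta$.
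\end{proof}

\section{Streaming Algorithm for Cardinality and $d$-Knapsack}\label{sec:alg}

We replace the fixed threshold of \cite{SZZ23} by prices that change during the pass. We first describe how one element is handled at given prices. Next we assume that the scale of $\OPT$ is known, and show that one of a constant number of price schedules succeeds. Finally we remove this assumption.

Fix $0<\epsilon\le1/10$ and set
\[
L=\Big\lceil\frac3\epsilon\Big\rceil,\qquad \mu=\frac\epsilon d,\qquad \Lambda=\frac{16L}{\epsilon^2},\qquad \beta=\frac\mu\Lambda,\qquad \gamma=\frac{\mu\beta^2}4,\qquad \delta=\frac\beta d .
\]
Throughout this section the costs are $\delta$-small.

\subsection{Handling One Element}

The algorithm has a mode $H\in\{0,1,2\}$ and keeps $L$ \emph{groups} of sets. Group $i$ consists of a \emph{core} $Y_i$ and $\max\{H,1\}$ \emph{bins}, each of which contains the core. Every bin $K$ has a price vector $\lambda_K\in[\mu,\Lambda]^d$. For an arriving element $u$, put
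\[
m_i=f(u\mid Y_i),\qquad \pi_i=\sum_{K\text{ a bin of group }i}\lambda_K\cdot c(u).
\]
Each group takes one of three actions.
\begin{itemize}
\item \emph{Accept}: add $u$ to the core and to all bins.
\item \emph{Reserve} (only if $H\ge1$): add $u$ only to one bin, chosen to minimize $\lambda_K\cdot c(u)$.
\item \emph{Reject}: do nothing.
\end{itemize}
In mode $0$ the bin equals the core. In mode $2$ the two bins intersect exactly in the core.

Let $A,B,R$ be the sets of accepting, reserving and rejecting groups. The \emph{gain} and the \emph{expense} of this decision are
\[
g=\sum_{i\in A}m_i,\qquad e=\sum_{i\in A}\pi_i+\sum_{i\in B}\frac{\pi_i}H .
\]
The expense is at least the sum of $\lambda_K\cdot c(u)$ over the bins that receive $u$. Define
\[
p_0=\tfrac12,\qquad p_1=\tfrac14,\qquad p_2=3-2\sqrt2 .
\]

\begin{lemma}\label{lem:rule}
There is a decision in which every group with $m_i\le\pi_i$ rejects, $|A|\le p_HL+3$, and
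\begin{align}
e&\le g,\label{eq:r1}\\
\sum_{i\in R}(m_i)_+&\le g-e+\sum_{i=1}^L\pi_i,\label{eq:r2}\\
m_i&\le\pi_i+g\qquad\text{for all }i.\label{eq:r3}
\end{align}
\end{lemma}
\begin{proof}
The slacks of \eqref{eq:r1} and \eqref{eq:r2} are sums over the groups. A rejecting group with $m_i\le\pi_i$ contributes non-negatively to both. Let $W=\{i:m_i>\pi_i\}$. A group $i\in W$ contributes the pair
\[
(m_i-\pi_i,\ m_i),\qquad(-\pi_i/H,\ \pi_i-\pi_i/H),\qquad(0,\ \pi_i-m_i)
\]
if it accepts, reserves or rejects, respectively. Accepting is best in both coordinates.

We first allow a distribution over the actions. For $H=0$, accept and reject with probability $1/2$ each. Both expected contributions are then non-negative. For $H\ge1$, let $a=\pi_i/m_i\in(0,1)$ and use probabilities proportional to
\[
1,\qquad\frac{H(1-a)}a,\qquad\frac1{1-a}+H-1 .
\]
Both expected contributions are zero. The three weights sum to $H/a+1/(1-a)\ge(1+\sqrt H)^2=1/p_H$, by the Cauchy--Schwarz inequality. So in every mode the group accepts with probability at most $p_H$.

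Now minimize the expected number of accepting groups over one distribution per group in $W$, subject to both total expected contributions being non-negative. This linear program has value at most $p_HL$. A basic optimal solution has at most $|W|+2$ non-zero variables, so at most two groups use more than one action. Switch these groups to accepting. If $W\ne\emptyset$, also switch a group of $W$ with the largest $m_i$. The switches preserve \eqref{eq:r1} and \eqref{eq:r2}, and the last one gives \eqref{eq:r3}.
\end{proof}

The algorithm takes the first such decision among the at most $3^L$ possibilities. If some group does not reject, then $g>0$, so some group accepts, and \eqref{eq:r1} gives
\begin{equation}\label{eq:cost}
\|c(u)\|_1\le g/\mu .
\end{equation}

\subsection{Streaming Algorithm Knowing OPT}

Assume that $f$ has been scaled so that $\OPT\le1$. A \emph{plan} is a sequence of at most $L/\gamma+d/\beta+1$ \emph{stages}. Each stage is labelled \emph{real} or \emph{virtual}, and gives every bin a price vector whose coordinates are multiples of $\mu$ in $[\mu,\Lambda]$. There are $2^{\mathrm{poly}(d/\epsilon)}$ plans.

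A real stage works on the actual cores and bins. A virtual stage makes private copies of the cores when it opens and works only on these. A stage \emph{uses} an element if it adds it to some set. The purpose of a virtual stage is to certify that a part of the optimum has low marginal value, without knowing where in the stream that part ends.

\begin{algorithm}[ht]
\caption{Priced Sieve Knowing OPT}\label{alg:plan}
\begin{algorithmic}[1]
\State \textbf{Input} a mode $H$ and a plan.
\State Let all cores and bins be empty, and let $g_t=0$ for every stage $t$.
\State Open the stages up to and including the first real one.
\For{$j=1$ to $n$}
\For{each open stage $t$, in increasing order, until some stage uses $u_j$}
\State Apply Lemma \ref{lem:rule} to $u_j$ with the prices and cores of stage $t$. Let $g$ be the gain.
\If{$g>0$ and $t$ is virtual}
\If{$g_t+g\ge\gamma$} close $t$ without using $u_j$.
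\Else{} add $u_j$ to the private cores of the accepting groups, and set $g_t=g_t+g$.
\EndIf
\ElsIf{$g>0$ and $t$ is real}
\If{the decision would make a bin infeasible} \Return the cores and bins.\label{line:stop}
\EndIf
\State Carry out the decision, and set $g_t=g_t+g$.
\If{$g_t\ge\gamma$} close $t$ and open the next stages, up to and including the next real one.
\EndIf
\EndIf
\EndFor
\EndFor
\State\Return the cores and bins.
\end{algorithmic}
\end{algorithm}

Each element is used by at most one stage. Apart from line \ref{line:stop}, the behavior of a stage does not depend on the later stages of the plan.

\begin{theorem}\label{thm:plan}
If $\OPT\le1$, there is a plan for which Algorithm \ref{alg:plan} has the following properties.
\begin{itemize}
\item It never stops at line \ref{line:stop}.
\item For some group $i$ and some subset $O_i$ of the union of its bins,
\[
f(Y_i\cup O_i)+f(Y_i)\ge(1-p_H)\OPT-10\epsilon .
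\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $O$ be the set from Lemma \ref{lem:slack}. We analyze the algorithm with line \ref{line:stop} removed, and show that its bins stay feasible.

\medskip\noindent\textbf{Step 1: the plan.}
We choose the stages one at a time, together with prefixes $\emptyset=D_0\subseteq D_1\subseteq\cdots$ of $O$ in stream order. The set $D_{t-1}$ will contain every element of $O$ that arrives before stage $t$ opens.

Suppose that stages $1,\dots,t-1$ have been chosen. For each bin $K$, as it is when stage $t$ opens, let $q_K=(c(K)-c(D_{t-1}))_+$. Choose prices that are multiples of $\mu$ and satisfy
\begin{equation}\label{eq:price}
\Lambda q_K+\mu\one\le\lambda^t_K\le\Lambda q_K+2\mu\one .
\end{equation}
Tentatively run stage $t$ as a real stage. Stop the experiment after the first element at which one of the following holds:
\begin{itemize}
\item[(i)] the stage closes or the stream ends;
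\item[(ii)] the set $X_t$ of elements of $O\setminus D_{t-1}$ that have arrived satisfies $\|c(X_t)\|_1\ge\beta$.
\end{itemize}
Fix $X_t$ at this moment and put $D_t=D_{t-1}\cup X_t$. Label the stage real if (i) holds, and virtual otherwise. In the virtual case its total gain is still below $\gamma$, so up to this moment the virtual stage makes the same decisions as the experiment. In both cases $D_t$ has the required property. The plan ends with the first experiment that reaches the end of the stream, and the sets $X_t$ then partition $O$.

Let $\Delta^t_K$ be the cost that stage $t$ adds to bin $K$, which is zero for a virtual stage. Applying \eqref{eq:cost} to all but the last element used by the stage gives
\begin{equation}\label{eq:small}
\|\Delta^t_K\|_1\le\gamma/\mu+d\delta\le2\beta,\qquad \|c(X_t)\|_1\le\beta+d\delta=2\beta .
\end{equation}

\medskip\noindent\textbf{Step 2: the prices balance.}
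Let $G_t$ and $E_t$ be the total gain and expense of the real stages among $1,\dots,t$. Define
\[
P_t=\sum_{s\le t}\sum_K\lambda^s_K\cdot c(X_s),\qquad
\Psi_t=\frac\Lambda2\sum_K\Big\|\Big(\sum_{s\le t}\Delta_K^s-c(D_t)\Big)_+\Big\|_2^2 .
\]
We use $(x+y)_+^2\le x_+^2+2x_+y+y^2$ in each coordinate. By \eqref{eq:small}, $\Lambda\beta=\mu$ and \eqref{eq:price},
\begin{align*}
\Psi_t-\Psi_{t-1}&\le\sum_K\Big(\Lambda q_K\cdot\big(\Delta_K^t-c(X_t)\big)+\mu\|\Delta_K^t\|_1+\mu\|c(X_t)\|_1\Big)\\
&\le\sum_K\Big(\lambda^t_K\cdot\Delta_K^t-\lambda^t_K\cdot c(X_t)+3\mu\|c(X_t)\|_1\Big).
\end{align*}
There are at most $2L$ bins and $\|c(O)\|_1\le d$. Summing over the stages yields
\begin{equation}\label{eq:balance}
\Psi_t+P_t\le E_t+6\epsilon L .
\end{equation}

Suppose that the bins are feasible after the first $t$ stages. Then each core has value at most $1$, so $E_t\le G_t\le L$ by \eqref{eq:r1}. Hence $\Psi_t\le2L$, and every coordinate of every $q_K$ for stage $t+1$ is at most $\sqrt{4L/\Lambda}=\epsilon/2$. Each bin therefore costs at most $(1-\epsilon/2)\one$, and stage $t+1$ adds at most $2\beta\le\epsilon/2$. By induction the bins are always feasible.

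The same bound shows that all prices are at most $\Lambda\epsilon/2+2\mu\le\Lambda$. Every real stage except the last gains at least $\gamma$, and every virtual stage has $\|c(X_t)\|_1\ge\beta$. So there are at most $L/\gamma+1$ real and $d/\beta$ virtual stages, and we have constructed a plan. From now on, $G,E,P$ and all sets have their final values.

\medskip\noindent\textbf{Step 3: the value.}
Let $O_i$ be the part of $O$ in the bins of group $i$. Let $\hat Y_i$ be the union of $Y_i$ and all its private copies, and let $G'\le d\gamma/\beta$ be the total gain of the virtual stages. Each element is used at most once, so it lies in at most $p_HL+3$ of the sets $\hat Y_i$. Lemma \ref{lem:known}(a), applied to $f(O\cup\cdot)$, gives
\begin{equation}\label{eq:low}
\frac1L\sum_if(\hat Y_i\cup O)\ge(1-p_H-\epsilon)f(O)\ge(1-p_H)\OPT-3\epsilon .
\end{equation}

For an upper bound, start from $Y_i\cup O_i$, add the elements of $\hat Y_i\setminus Y_i$ in stream order, and then add the rest of $O$. Each element of $\hat Y_i\setminus Y_i$ is added to a superset of the private core that accepted it. By submodularity,
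\begin{equation}\label{eq:up}
\sum_if(\hat Y_i\cup O)\le\sum_if(Y_i\cup O_i)+G'+\sum_{o\in O}\ell(o),
\qquad \ell(o)=\sum_{i:\,o\notin O_i\cup\hat Y_i}f(o\mid\hat Y_i)_+ .
\end{equation}
The $i$-th term of $\ell(o)$ is at most the value $(m_i)_+$ computed by any stage to which $o$ was offered. Let $o\in X_t$.
\begin{itemize}
\item Case 1: some virtual stage uses $o$, with gain $g$. In that stage $\pi_i\le2\Lambda\|c(o)\|_1\le2g/\beta$ by \eqref{eq:cost}. So \eqref{eq:r3} gives $\ell(o)\le3Lg/\beta$.
\item Case 2: no virtual stage uses $o$. When $o$ arrives, stage $t$ is open and all earlier real stages are closed, so $o$ is offered to stage $t$. If $t$ is virtual, it does not close at $o$ and does not use $o$, so $g=0$ and $\ell(o)\le\sum_i\pi_i$ by \eqref{eq:r3}. If $t$ is real, only rejecting groups contribute to $\ell(o)$, and \eqref{eq:r2} gives $\ell(o)\le g-e+\sum_i\pi_i$.
\end{itemize}
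In Case 2 we have $\sum_i\pi_i=\sum_K\lambda_K^t\cdot c(o)$. Since $g-e\ge0$ for every decision, \eqref{eq:balance} gives
\[
G'+\sum_{o\in O}\ell(o)\le\frac{4LG'}\beta+G-E+P\le\epsilon L+G+6\epsilon L .
\]
Finally, $G\le\sum_if(Y_i)$. Together with \eqref{eq:low} and \eqref{eq:up}, this proves the claimed inequality on average over the groups.
\end{proof}

\subsection{1-Pass Streaming Algorithm}

We run all plans in parallel and guess the scale of $\OPT$ as in \cite{BMKK14,SZZ23}.

\begin{algorithm}[ht]
\caption{1-Pass Priced Sieve}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} a mode $H$. Set $m=f(\emptyset)$.
\For{$j=1$ to $n$}
\State $m=\max\{m,f(u_j)\}$ and $Q=\{2^s: s\in\mathbb Z,\ m\le2^s\le2bm/\epsilon\}$.
\State For each new $v\in Q$ and each plan, start a run of Algorithm \ref{alg:plan} on $f/v$.
\State Delete the runs with $v\notin Q$, and give $u_j$ to the others.
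\EndFor
\For{each remaining bin $K$, with core $Y$}
\If{$H=1$} record $Y\cup Z$, where $Z$ is given by Lemma \ref{lem:known}(b) for $f(Y\cup\cdot)$ on $K\setminus Y$.
\EndIf
\If{$H=2$} record a subset of $K$ of maximum value.
\EndIf
\EndFor
\State\Return the best among $\emptyset$, the cores and the recorded sets.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\rho_0=1/4$, $\rho_1=3/10$ and $\rho_2=\sqrt2-1$. For $\delta$-small costs, Algorithm \ref{alg:main} has the following properties, where $C=2^{\mathrm{poly}(d/\epsilon)}$.
\begin{itemize}
\item It outputs a feasible set $S$ with $f(S)\ge(\rho_H-10\epsilon)\OPT$.
\item It is a deterministic sieve of width $O(C\log b)$, and it is plain if $H=0$. During its single pass it stores $O(Cb\log b)$ elements and makes $O(C\log b)$ queries per element.
\end{itemize}
\end{theorem}
\begin{proof}
The candidates are the cores and bins of all runs, and line \ref{line:stop} of Algorithm \ref{alg:plan} keeps them feasible. We have $|Q|=O(\log(b/\epsilon))$. Each run holds $\mathrm{poly}(d/\epsilon)$ sets, and by \eqref{eq:cost} even a private core has at most $2b$ elements. This gives the second property.

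For the first, assume $\OPT>0$ and let $v$ be the power of two with $\OPT\le v<2\OPT$. We always have $m\le\OPT$, and at the end $\OPT\le bm$. So $v$ enters $Q$ and never leaves. An element $u$ that arrives before $v$ enters satisfies
\[
f(u\mid\emptyset)/v\le m/v<\epsilon/b\le\mu\|c(u)\|_1 ,
\]
so every group would have rejected it. Hence the runs for $v$ behave as if they had read the whole stream. By Theorem \ref{thm:plan}, one of them has a group with core $Y$ and a subset $O'$ of the union of its bins such that
\[
V:=f(Y\cup O')+f(Y)\ge(1-p_H-20\epsilon)\OPT .
\]
\begin{itemize}
\item Case $H=0$: here $O'\subseteq Y$, so $2f(S)\ge V$.
\item Case $H=1$: Lemma \ref{lem:known}(b) gives $4f(S)\ge2f(Y\cup O')+f(Y)$. Adding $f(S)\ge f(Y)$ gives $5f(S)\ge2V$.
\item Case $H=2$: the bins $K,K'$ of the group satisfy $K\cap K'=Y$. By submodularity,
\[
2f(S)\ge f\big(Y\cup(O'\cap K)\big)+f\big(Y\cup(O'\cap K')\big)\ge V .
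\]
\end{itemize}
The ratios follow from $(1-p_0)/2=\rho_0$, $2(1-p_1)/5=\rho_1$ and $(1-p_2)/2=\rho_2$.
\end{proof}

\section{Hardness for Sieves}\label{sec:hard}

\subsection{The Hard Instances}

The stream consists of a constant number of consecutive blocks $N_1,N_2,\dots$ of equal size. Block $t$ contains a hidden set $O_t$, chosen uniformly among its subsets of size $q_t|N_t|$, independently of the other blocks. Each $q_t$ is a constant in $(0,1)$, up to an $o(1)$ rounding. All $o(1)$ terms refer to $n\to\infty$ with the other parameters fixed. Put $O=\bigcup_tO_t$. For a set $S$ define
\[
x_t=\frac{|S\cap O_t|}{|O_t|},\qquad y_t=\frac{|S\cap(N_t\setminus O_t)|}{|N_t\setminus O_t|},\qquad s_t=\frac{|S\cap N_t|}{|N_t|}=q_tx_t+(1-q_t)y_t .
\]
The constraints will not depend on the choice of the hidden sets. We call the objective \emph{blind} if, for every $t$, its restriction to $N_1\cup\dots\cup N_t$ is determined by $O_1,\dots,O_{t-1}$.

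\begin{lemma}\label{lem:blind}
Run a sieve of width $2^{o(n)}$ on a blind objective. With probability $1-o(1)$, every final candidate has $x_t=s_t\pm o(1)$ and $y_t=s_t\pm o(1)$ for all $t$.
\end{lemma}
\begin{proof}
Condition on the random bits of the sieve and on $O_1,\dots,O_{t-1}$. The list at the end of block $t$ is then fixed, while $O_t$ is still uniform. By Hoeffding's inequality for sampling without replacement, a fixed set has $|x_t-s_t|>\zeta$ or $|y_t-s_t|>\zeta$ with probability at most $4e^{-\Omega(\zeta^2n)}$. Let $\zeta\to0$ slowly enough, and take a union bound over the list and over $t$. A final candidate either misses $N_t$ or agrees on $N_t$ with a member of that list.
\end{proof}

Take blocks $t_1<\dots<t_J$ with a common value $q_t=q$. A \emph{trail} is obtained by drawing one uniform element from each of these blocks in turn, stopping after the first element of $O$ or after the last block. Splitting by the first drawn element that lies in $S$, the probability that the trail meets $S$ is
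\begin{equation}\label{eq:cov}
\cov_{t_1,\dots,t_J}(S)=\sum_{j=1}^Js_{t_j}\prod_{l<j}(1-q)(1-y_{t_l}).
\end{equation}
This expression is non-decreasing in each $x_t$ and $y_t$, since these are the probabilities that a drawn element of the given kind lies in $S$. For $S=O$ it equals $1-(1-q)^J$. If all pairs $(x_{t_j},y_{t_j})$ equal $(x,y)$, it is at most
\[
\varphi_q(x,y)=\frac{qx+(1-q)y}{q+(1-q)y}.
\]

Next we make it useless to treat different blocks differently. Identify $(J+1)^h$ blocks, in stream order, with the leaves of a complete $(J+1)$-ary tree of depth $h$. Choose a depth uniformly from $\{0,\dots,h-1\}$ and a uniform node $\nu$ at that depth. For $j=0,\dots,J$, independently choose a uniform leaf $t_j$ below the $j$-th child of $\nu$. Then $t_0<t_1<\dots<t_J$. For values $z_t$ on the leaves, write $z_\nu$ for their average below $\nu$. Note that $\E z_\nu$ is the average over all leaves.

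\begin{lemma}\label{lem:scale}
Let $\Phi$ be a function of $J+1$ points of $[0,1]^2$ that is affine in each point. For all choices of $z_t\in[0,1]^2$,
\[
\E\,\Phi(z_{t_0},\dots,z_{t_J})\le\E\,\Phi(z_\nu,\dots,z_\nu)+O(h^{-1/2}),
\]
where the constant depends only on $J$ and the Lipschitz constant of $\Phi$.
\end{lemma}
\begin{proof}
Let $\nu_0,\dots,\nu_J$ be the children of $\nu$. By independence, the left side equals $\E\,\Phi(z_{\nu_0},\dots,z_{\nu_J})$. The averages along a uniform root-to-leaf path form a martingale in $[0,1]^2$. Its $h$ increments are orthogonal, so their expected squared norms sum to at most $2$. Hence $\frac1{J+1}\sum_j\E\|z_{\nu_j}-z_\nu\|_2^2\le2/h$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Give all these blocks the same $q$, and define
\[
f_q(S)=\E\big[(1-y_{t_0})\,\cov_{t_1,\dots,t_J}(S)\big].
\]
This is an average of functions $\one[a\notin S]\cdot\one[S\cap T\ne\emptyset]$ with $a\notin T$, where $a$ is a uniform element of $N_{t_0}\setminus O$ and $T$ is a trail. In such a function the marginal value of $a$ is $-\one[S\cap T\ne\emptyset]$, and that of an element of $T$ is $\one[a\notin S]\cdot\one[S\cap T=\emptyset]$. Both are non-increasing in $S$, so $f_q$ is non-negative and submodular.

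The function $f_q$ is also blind. Indeed, if $S$ lies in the first $t$ blocks, the terms of \eqref{eq:cov} with $t_j>t$ vanish, and the remaining terms of $f_q$ involve $y_r$ only for $r<t$. Finally, $f_q(O)=1-(1-q)^J$.

In each proof below, the objective is bounded and $f(O)$ does not depend on the choice of $O$. It therefore suffices to bound the output on the event of Lemma \ref{lem:blind}. Averaging over $O$ then gives a fixed hard instance.

\subsection{Hardness for Cardinality}

\begin{theorem}\label{thm:card}
For every $\epsilon>0$ and every sieve of width $2^{o(n)}$, there are cardinality-constrained instances with arbitrarily large $k=\Theta(n)$ on which its output $S$ satisfies the following.
\begin{itemize}
\item If the sieve is plain, then $\E f(S)\le(1/4+\epsilon)\OPT$.
\item If the sieve is pruning, then $\E f(S)\le(7/16+\epsilon)\OPT$.
\end{itemize}
\end{theorem}
\begin{proof}
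We use $f=f_q$ and $k=|O|$.
\begin{itemize}
\item Case 1: the sieve is plain. Take $J=1$, so that $f(O)=q$. The output is a candidate, so Lemmas \ref{lem:blind} and \ref{lem:scale}, with $z_t=(x_t,y_t)$, give
\[
f(S)\le\E[(1-s_\nu)s_\nu]+O(h^{-1/2})+o(1)\le\tfrac14+O(h^{-1/2})+o(1).
\]
Choose $q$ close to $1$ and $h$ large.

\item Case 2: the sieve is pruning. Take $q=1/4$. For $0\le x,y\le\sigma\le1$ we have
\begin{equation}\label{eq:line}
(1-y)\varphi_{1/4}(x,y)\le\frac{(1-y)(\sigma+3y)}{1+3y}\le\frac{1+3\sigma}4 .
\end{equation}
The second inequality is affine in $\sigma\in[y,1]$, so it suffices to check the endpoints. At $\sigma=1$ it says $1-y\le1$, and at $\sigma=y$ it is equivalent to $(1-5y)^2\ge0$.

Let $K\supseteq S$ be the final candidate and $\sigma_t=|K\cap N_t|/|N_t|$. By Lemma \ref{lem:blind}, the set $S$ has $x_t,y_t\le\sigma_t+o(1)$. Also $\E\sigma_\nu=|K|/n\le1/4$. Lemma \ref{lem:scale} and \eqref{eq:line} give
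\[
f(S)\le\E\frac{1+3\sigma_\nu}4+O(h^{-1/2})+o(1)\le\frac7{16}+O(h^{-1/2})+o(1).
\]
Choose $J$ so that $f(O)$ is close to $1$, and then choose $h$ large.\qedhere
\end{itemize}
\end{proof}

\subsection{Hardness for $d$-Knapsack}

With one knapsack per block, a sieve can no longer move its budget between blocks.

\begin{theorem}\label{thm:knap}
For every $\epsilon>0$ there is a $d$ with the following property. For every $\delta>0$ and every pruning sieve of width $2^{o(n)}$, there is a $d$-knapsack instance with $\delta$-small costs on which the output $S$ satisfies $\E f(S)\le(\sqrt2-1+\epsilon)\OPT$.
\end{theorem}
\begin{proof}
Take the tree of blocks with $q=1-1/\sqrt2$. Append $J'$ further blocks with $q_t=\eta$ for a small $\eta>0$, and let $\cov'$ be the function \eqref{eq:cov} for these blocks. With $\omega=\sqrt2-1$, define
\[
f(S)=f_q(S)+\omega\,\E[1-y_{t_0}]\,\cov'(S).
\]
This function is non-negative, submodular and blind, for the same reasons as $f_q$. As $J$ and $J'$ grow, $f(O)$ tends to $1+\omega=\sqrt2$.

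There is one knapsack for each block. Before normalization, an element costs $n$ in the knapsack of its own block and $1$ in the others, and knapsack $t$ has capacity $n|O_t|+n-1$. A set is then feasible exactly when $s_t\le q_t$ for all $t$. In particular $O$ is feasible. The normalized costs are $O(1/n)$.

By Lemma \ref{lem:blind}, every subset $S$ of a final candidate has $x_t,y_t\le q_t+o(1)$. Thus
\[
\cov'(S)\le\varphi_\eta(\eta,\eta)+o(1)=\frac1{2-\eta}+o(1)\le\frac12+\eta+o(1).
\]
Substituting this bound and applying Lemma \ref{lem:scale}, we obtain
\[
f(S)\le\max_{0\le y\le1}(1-y)\Big(\varphi_q(q,y)+\frac\omega2\Big)+\eta+O(h^{-1/2})+o(1).
\]
Put $w=q+(1-q)y$. Then $1-y=\sqrt2(1-w)$ and $\varphi_q(q,y)=1-\frac{\sqrt2-1}{2w}$. The expression being maximized equals
\[
\sqrt2\,(1-w)\Big(\frac{\sqrt2+1}2-\frac{\sqrt2-1}{2w}\Big)
=\sqrt2\,\Big(\sqrt2-\frac{(\sqrt2+1)w}2-\frac{\sqrt2-1}{2w}\Big)\le\sqrt2\,(\sqrt2-1),
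\]
because the two subtracted terms have product $1/4$. Choose $\eta$ small, then $J$ and $J'$ large, and then $h$ large. This fixes $d=(J+1)^h+J'$. Dividing by $f(O)$ proves the theorem for large $n$.
\end{proof}

Theorem \ref{thm:knap} also holds if candidates may drop elements at any time. The part of the output in $N_t$ is still contained in a candidate held at the end of block $t$, so the proof of Lemma \ref{lem:blind} still gives $x_t,y_t\le q_t+o(1)$. Thus, for large $d$, deletion throughout the pass is worth no more than one pruning step at the end.

\section{Conclusion and Future Work}\label{sec:con}

For non-monotone objectives and small costs, the best ratio of a sieve that holds for every number of knapsacks is $1/4$ without the unconstrained step and $\sqrt2-1$ with it. Deterministic sieves of logarithmic width approach both values.

Three questions remain. The first is the exact ratio of pruning sieves under a cardinality constraint, which lies in $[\sqrt2-1,7/16]$. The second is the best ratio when pruning must take polynomial time, which is at least $3/10$. The third is whether the number of plans can be made polynomial in $d/\epsilon$.

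\end{document}
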